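\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{indentfirst}
\newcommand{\PMI}{\mathrm{PMI}}
\begin{document}
\title{Equivalence between LINE and Matrix Factorization:\\
A Proof by Comparing Two Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
LINE~\cite{line} embeds a network by means of two negative sampling objectives, LINE(1st) and LINE(2nd).
Wang, Wang and Ye~\cite{wwy} identified each of them with the factorization of a shifted Pointwise Mutual Information (PMI) matrix.
In this note, we give a simpler proof, in which the only optimization is to pick the smaller of two numbers.
Specifically, each inner product marks a switch from one price to another. It is cheapest to switch where the prices cross, and they cross at the shifted PMI.
The same argument covers both models, every dimension, and edges as well as non-edges.
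We also correct the ``doubled PMI'' stated for LINE(1st): the factor $2$ belongs inside the logarithm.
\end{abstract}

\section{Notation and Definition}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite network, with $w_{ij}>0$ if $(v_i,v_j)\in\mathcal E$ and $w_{ij}=0$ otherwise.
Write $\deg^+(v_i)=\sum_j w_{ij}$, $\deg^-(v_j)=\sum_i w_{ij}$ and $W=\sum_{i,j}w_{ij}>0$.
An undirected edge is listed in both directions, so that in an undirected network both degrees equal $\deg(v_i)$.

The PMI~\cite{church} of a pair is
\[
\PMI(v_i,v_j)=\log\frac{w_{ij}\,W}{\deg^+(v_i)\deg^-(v_j)},
\]
which is $-\infty$ for a non-edge.
Pairs with $\deg^+(v_i)\deg^-(v_j)=0$ have no PMI and contribute nothing to the objectives below, so we leave them out throughout.

Let $O$ be an objective that depends on the embeddings through a matrix $X=(x_{ij})$ of inner products.
We say that $O$ \emph{factors} a matrix $M$ with entries in $[-\infty,\infty)$ if
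\[
O=C+\sum_{i,j}D_{ij}(x_{ij}),
\]
where $C$ is a constant and each $D_{ij}$ is continuous, tends to $0$ at $M_{ij}$, and increases strictly as its argument moves away from $M_{ij}$.
Such a $D_{ij}$ is bounded away from $0$ outside any neighborhood of $M_{ij}$.
Hence $O\ge C$, with equality exactly when $X=M$, and a sequence of embeddings has $O\to C$ exactly when $X\to M$ entrywise.

In~\cite{wwy}, the products are assumed to be independent, i.e., free to take any values.
Then $X$ can approach $M$, so $C=\inf O$, and the definition yields the conclusion drawn there: the optimal products are $x_{ij}=M_{ij}$, an entry $-\infty$ being reached in the limit.

\section{Proof}
The link between negative sampling~\cite{mikolov} and the shifted PMI is due to Levy and Goldberg~\cite{levy}.
Their proof, adapted to LINE in~\cite{wwy,qiu}, solves a stationarity equation for each pair.
To complete it, one checks that the solution is a global optimum and treats the non-edges, where the equation has no solution.
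A second proof, by Melamud, Dagan and Goldberger~\cite{melamud}, introduces a random label, applies Bayes' rule, and writes the excess loss in any dimension as a Kullback--Leibler divergence, which is nonnegative by Gibbs' inequality; see also~\cite{landgraf,sigmi}.

Both proofs are short, so the saving here is one of steps and tools.
We use no stationarity equation, no convexity or Gibbs' inequality, no auxiliary distribution, and no separate argument for non-edges.
The only analytic input is the integral of the sigmoid.
The idea of writing a loss as an integral over thresholds comes from the theory of scoring rules~\cite{shuford,schervish} (see~\cite[Section~3.2]{reid}), but we need no result from that theory.
We treat LINE(2nd) first and obtain LINE(1st) from it by a substitution.

\subsection{Equivalence of LINE(2nd) and Shifted PMI Factorization}
LINE(2nd) gives each vertex $v_i$ a vertex vector $\vec v_i$ and a context vector $\vec u_i$ in $\mathbb R^d$, where $d$ is arbitrary.
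Let $V$ and $U$ have these vectors as columns, and put $X=V^TU$.
With $\sigma(x)=1/(1+e^{-x})$ and $k>0$ negative samples per edge, the objective to be minimized is
\begin{equation}\label{objective}
O_2=-\sum_{i,j}w_{ij}\Big[\log\sigma(x_{ij})+k\sum_l P_n(v_l)\log\sigma(-x_{il})\Big],
\end{equation}
where $P_n(v_l)=\deg^-(v_l)/W$ as in~\cite{wwy}.\footnote{This choice serves only to name the answer in Eq.~\ref{second}. For any $P_n$ that is positive at the head of every edge, the same proof, run over the pairs with $b_{ij}>0$, gives the matrix $\log(w_{ij}/b_{ij})$.}
The total coefficient of $-\log\sigma(-x_{ij})$ in Eq.~\ref{objective} is $b_{ij}=k\deg^+(v_i)P_n(v_j)>0$.

Now substitute the elementary integrals
\[
-\log\sigma(-x)=\int_{-\infty}^{x}\frac{e^t\,dt}{1+e^t},
\qquad
-\log\sigma(x)=\int_{x}^{\infty}\frac{dt}{1+e^t},
\]
whose values are $\log(1+e^x)$ and $\log(1+e^{-x})$. This gives
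\begin{equation}\label{prices}
O_2=\sum_{i,j}\left[\int_{-\infty}^{x_{ij}}b_{ij}e^t\,\frac{dt}{1+e^t}
+\int_{x_{ij}}^{\infty}w_{ij}\,\frac{dt}{1+e^t}\right].
\end{equation}

Thus, against the same positive measure $dt/(1+e^t)$, the pair $(v_i,v_j)$ pays the price $b_{ij}e^t$ to the left of $x_{ij}$ and the price $w_{ij}$ to the right.
The first price is the smaller one to the left of
\[
M^{(2)}_{ij}=\log(w_{ij}/b_{ij})\in[-\infty,\infty),
\]
and the second is the smaller one to the right.
So the pair overpays exactly on the interval $I_{ij}$ between $x_{ij}$ and $M^{(2)}_{ij}$.
Let $C$ be the total cost of always paying the smaller price. It does not depend on the embeddings, and it is finite because $0\le C\le O_2$. Then
\begin{equation}\label{identity}
O_2=C+\sum_{i,j}\int_{I_{ij}}\big|b_{ij}e^t-w_{ij}\big|\,\frac{dt}{1+e^t}.
\end{equation}

Each integral in Eq.~\ref{identity} is finite, and its integrand is positive except at $t=M^{(2)}_{ij}$.
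It therefore grows continuously and strictly from $0$ as $x_{ij}$ moves away from $M^{(2)}_{ij}$.
This proves that LINE(2nd) factors the matrix\footnote{For $d\ge|\mathcal V|$ the independence assumed in~\cite{wwy} does hold: any real matrix $X$ is obtained by taking $V$ to be the identity and $U=X$, both padded with zero rows.}
\begin{equation}\label{second}
M^{(2)}_{ij}=\log\frac{w_{ij}\,W}{k\deg^+(v_i)\deg^-(v_j)}=\PMI(v_i,v_j)-\log k.
\end{equation}

\subsection{Equivalence of LINE(1st) and Shifted PMI Factorization}
LINE(1st) takes an undirected network and uses a single vector for each vertex.
Its objective $O_1$ is Eq.~\ref{objective} with $U=V$, so that $X=V^TV$.
Eq.~\ref{identity} holds for all $U$ and $V$, and in particular for $U=V$.
This proves that LINE(1st) factors the symmetric matrix
\begin{equation}\label{first}
M^{(1)}_{ij}=\log\frac{w_{ij}\,W}{\deg(v_i)\deg(v_j)}-\log k=\PMI(v_i,v_j)-\log k.
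\end{equation}

The proof is now complete. We close with two comments on the statement for LINE(1st) in~\cite{wwy}.

First, Eq.~\ref{first} is exactly the value derived in~\cite[Eq.~15]{wwy}.
That paper normalizes the undirected PMI as $\PMI'=\PMI-\log2$, and in those terms our result reads
\begin{equation}\label{corrected}
M^{(1)}_{ij}=\PMI'(v_i,v_j)+\log 2-\log k.
\end{equation}
The form $2\,\PMI'-\log k$ in~\cite[Eqs.~16--17]{wwy} comes from replacing $\log(2r)$ by $2\log r$, and it is false as printed.
On an edge of the triangle with unit weights and $k=1$, it gives $\log(9/16)$, whereas the correct entry is $\log(3/2)$.

Second, Eq.~\ref{identity} needs no independence assumption, but the further conclusion that the optimal products equal $M^{(1)}_{ij}$ does, even on edges and for large $d$.
The reason is that $V^TV$ is positive semidefinite, an obstacle also noted in~\cite{lin}.
Indeed, $-\log\sigma(x)=\log(2\cosh(x/2))-x/2\ge\log2-x/2$, with equality only at $x=0$.
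On the same triangle every $b_{ij}$ is $2/3$, so
\[
O_1(V)-O_1(0)\ \ge\ \frac12\sum_{i,j}(b_{ij}-w_{ij})x_{ij}
=\frac16\sum_{i<j}\|\vec v_i-\vec v_j\|^2\ \ge\ 0,
\]
and the first inequality is strict unless $V=0$.
Hence $V=0$ is the only minimizer.
What holds without any assumption is that LINE(1st) minimizes the discrepancy in Eq.~\ref{identity} between $V^TV$ and $M^{(1)}$.

\end{document}
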